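# A Short Proof of the Three-point Characterization of Gromov Matrices by Row Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gromov matrix records the lengths shared by the paths from the root of a weighted tree to a list of other vertices. Ji, Tang and Tay characterized these matrices by a sign condition, a diagonal condition and a three-point condition. We give a short proof of their theorem, in which the vertices of the tree are the rows of the matrix and their truncations. The hypotheses say that the coordinatewise minimum of two rows is a truncation of each, and this minimum is then their branch point. The proof uses no induction on the matrix and no quotient construction. The listed vertices must be allowed to repeat, and they are distinct exactly when the rows are distinct.

**Index Terms.** Gromov matrix, weighted tree, three-point condition, ultrametric matrix

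## I. Introduction

Inference on a network is often carried out on a tree that models how information spreads from a source. Ji, Tang and Tay [1] encode such a tree by its matrix of Gromov products, and obtain new candidate trees by combining these matrices. Their method rests on a characterization of the matrices that come from trees [1, Theorem 1]. This is a rooted form of the classical tree-metric theorem [2], and in linear algebra the matrices are called ultrametric [3].

The substantial part of the theorem is to build a tree from a matrix. The short proofs known to us take one of two routes.

(i) *Induction.* One inserts a vertex next to its closest predecessor [1], merges a closest pair [4, Ch. 7], or splits the matrix at its smallest entry [5], [6]. A recent recursive proof of a related statement is [7, Proposition A.1]. These arguments select an extremal entry, modify or join smaller trees, and check the entries against the result. Edges of length zero need separate attention.

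(ii) *Gluing.* One takes a segment for each index and identifies the $i$-th and $j$-th segments up to height $M(i,j)$; see [8], [9, Theorem 3.38] and [10, Proposition 12]. The discrete version is the dendrogram of threshold partitions [11, Theorem 9]. One checks that the identification is an equivalence relation, that the distance or parent map is well defined on its classes, and that the quotient is a tree.

However, the tree can be read directly from the rows, as the next example shows.

**Example 1.** Let
$$
M=\begin{bmatrix}3&2&1\\2&2&1\\1&1&3\end{bmatrix}.
$$
Cap the coordinates of each row at $3$, $2$, $1$ and $0$ in turn, and join successive distinct vectors by unit edges:

```
   s                      v2          v1
(0,0,0) --- (1,1,1) --- (2,2,1) --- (3,2,1)
               |
            (1,1,2) --- (1,1,3)
                          v3
```

This tree has Gromov matrix $M$. For instance, the paths to the first and third rows separate at the coordinatewise minimum $(1,1,1)$ of these rows, at distance $M(1,3)=1$ from $s$.

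Our aim is to show that this observation is a complete proof. The truncated rows of *any* non-negative matrix form a tree, so neither the inductive step of (i) nor the checks on equivalence classes in (ii) arise. The diagonal and three-point conditions together amount to one identity between rows. We use it once, to name the branch point.

The closest earlier argument is (ii), which yields the same metric tree. Representing points by their distance functions is an old idea of Fréchet and Kuratowski, and it underlies Dress's construction of trees as tight spans [12]. Rows of a min-transitive matrix and their truncations also occur, as singletons and their restrictions, in the sheaf theory of Fourman and Scott [13]. Our contribution is only the short proof through the row identity, which we have not seen elsewhere.

Section II proves the characterization. For completeness, Section III and the appendix derive the other theorem of [1], on convex combinations, by way of a classical formula of Gromov. Section IV concludes. No proof below depends on a cited result.

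*Notations:* We write $a\wedge b=\min\{a,b\}$. For vectors $x,y$, the vector $x\wedge y$ is their coordinatewise minimum. For a number $t$, the *truncation* $x\wedge t$ has coordinates $x(k)\wedge t$. The *height* of a vector is its largest coordinate. The $i$-th row of a matrix $M$ is $r_i$. In a tree $T$, the path from $u$ to $v$ is $[u,v]$, and its length is $d_T(u,v)$.

## II. Gromov Matrices and Their Truncated Rows

All trees are finite and have positive real edge weights.

**Definition 1.** Fix a vertex $s$ of a tree $T$. The *Gromov product* of vertices $u,v$ is
$$
(u,v)_s=\tfrac12\big(d_T(s,u)+d_T(s,v)-d_T(u,v)\big).
$$
Let $V=(v_1,\dots,v_n)$ be a list of vertices other than $s$, possibly with repetitions. The matrix with entries $M(i,j)=(v_i,v_j)_s$ is the *Gromov matrix* with *base* $(T,s,V)$.

The *branch point* $p$ of $u$ and $v$ is the common vertex of $[s,u]$ and $[s,v]$ farthest from $s$. Since $[u,v]$ passes through $p$,
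$$
(u,v)_s=d_T(s,p)=\text{length of }[s,u]\cap[s,v]. \tag{1}
$$

**Definition 2.** A symmetric matrix $M$ satisfies the *three-point condition* if, for all distinct $i,j,k$, the two smallest of $M(i,j)$, $M(i,k)$, $M(j,k)$ are equal. Equivalently, the three pairwise minima of these numbers agree.

**Theorem 1** ([1, Theorem 1]). *A real symmetric $n\times n$ matrix $M$ is a Gromov matrix, with repetitions allowed in $V$, if and only if*

*(a) its entries are non-negative and its diagonal entries are positive;*

*(b) $M(i,i)\ge M(i,j)$ for all $i,j$;*

*(c) it satisfies the three-point condition.*

*Proof.* Conditions (b) and (c) together say that
$$
M(i,k)\wedge M(j,k)=M(i,k)\wedge M(i,j)\quad\text{for all } i,j,k. \tag{2}
$$
Indeed, (2) is (c) for distinct indices, is (b) for $j=i$ or $j=k$, and is trivial for $i=k$. In terms of rows, (2) reads
$$
r_i\wedge r_j=r_i\wedge M(i,j)\quad\text{for all } i,j. \tag{3}
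$$

Suppose that $M$ has base $(T,s,V)$, and put $P_i=[s,v_i]$. Condition (a) follows from (1) and $v_i\ne s$. Two initial segments of a path intersect in the shorter one. Hence, by (1), both sides of (2) equal the length of $P_i\cap P_j\cap P_k$.

Conversely, assume (a) and (3). Let $0=t_0<\dots<t_m$ list $0$ and the entries of $M$. Take as vertex set the set of vectors $r_i\wedge t_l$. By (a), it contains $s=0$ and the rows $v_i=r_i\neq s$. Join each vertex $x$ of height $t_l>0$ to the vertex $x\wedge t_{l-1}$ by an edge of weight $t_l-t_{l-1}$. Every vertex descends to $s$, and there is one edge for each vertex other than $s$, so this graph is a tree. The path $[s,x]$ consists of the truncations of $x$ at $t_0,\dots,t_m$, and its length is the height of $x$.

By (3) and the symmetry of $M$, the vector
$$
p=r_i\wedge r_j=r_i\wedge M(i,j)=r_j\wedge M(i,j)
$$
lies on both $[s,r_i]$ and $[s,r_j]$. Any vertex on both paths is coordinatewise at most $r_i$ and $r_j$, and hence at most $p$. So $p$ is the branch point. Its height is $M(i,j)$, because it is $r_i$ truncated at its own coordinate $M(i,j)$. By (1), $(v_i,v_j)_s=M(i,j)$. ∎

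In [1], $V$ is called an ordered set. The theorem as stated there needs repetitions, since the $2\times2$ all-ones matrix satisfies (a)–(c) and forces $v_1=v_2$. The version with distinct vertices follows at once.

**Corollary 1.** *A real symmetric matrix is the Gromov matrix of a list of distinct vertices if and only if it satisfies (a)–(c) and its rows are distinct.*

*Proof.* In any base, equal vertices give equal rows. Equal rows $r_i=r_j$ give $d_T(v_i,v_j)=M(i,i)+M(j,j)-2M(i,j)=0$. ∎

## III. Application to Convex Combinations

Let $M_1,M_2$ be $n\times n$ Gromov matrices. For $\theta\in[0,1]$, the matrix $M_\theta=\theta M_1+(1-\theta)M_2$ satisfies (a) and (b), but it may violate (c). Ji, Tang and Tay repair it as follows.

List the $N=n(n-1)/2$ unordered pairs of distinct indices so that their values in $M_\theta$ are $x_1\ge\dots\ge x_N$. Call the three pairs drawn from three distinct indices a *triangle*. At step $t=1,\dots,N$, consider each triangle whose pairs occupy positions $u<t<v$. Give the pair in position $v$ the value $x_t$, and move it to position $t+1$. The final values, with the diagonal unchanged, form the *G-convex combination* $M'_\theta$. (We read the last step $n(n-2)/2$ printed in [1] as a misprint for $N$.)

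**Theorem 2** (cf. [1, Theorem 2]). *For $i\ne j$,*
$$
M'_\theta(i,j)=\max_{i=i_0,i_1,\dots,i_q=j}\ \min_{1\le l\le q}M_\theta(i_{l-1},i_l), \tag{4}
$$
*where the maximum is over chains of distinct indices. The map $\theta\mapsto M'_\theta$ is a continuous piecewise linear path joining $M_2$ and $M_1$. It stays within the Gromov matrices, with repetitions allowed in $V$.*

*Proof.* See the appendix. ∎

The right side of (4) is Gromov's formula for his approximating tree [14, §6.1]. Its relation to bottleneck paths is discussed in [15].

**Example 2.** Repetitions are needed here even if $M_1$ and $M_2$ come from distinct vertices. Let $n=4$ and $M_1(i,j)=i\wedge j$. Let $M_2$ come from a tree with two branches at $s$, one a path carrying $v_1,v_3$ at depths $2,3$, and the other a path carrying $v_2,v_4$ at depths $1,2$. In $M_{1/2}$, the first two diagonal entries and all entries along the chain $1,3,4,2$ equal $3/2$. Thus $M'_{1/2}(1,2)=3/2$, which forces $v_1=v_2$.

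## IV. Conclusion

The diagonal and three-point conditions say exactly that the minimum of rows $i$ and $j$ is the truncation of either row at $M(i,j)$. Truncation arranges non-negative vectors in a tree, and the identity locates every branch point of that tree at the required height. This proves the characterization of Gromov matrices and gives a base tree explicitly in terms of the rows.

## Appendix: Proof of Theorem 2

Write $A=M_\theta$ and $A'=M'_\theta$, and let $A^*(i,j)$ be the right side of (4). During the procedure the list stays non-increasing, and the value of a pair never decreases. From the start of step $t$ onward, the first $t$ positions are unchanged.

Consider a triangle whose final positions are $u<t<v$. At step $t$, its first two pairs are already in positions $u$ and $t$, so the third receives the value $x_t$. Afterwards that value can neither decrease nor exceed $x_t$. Hence $A'$ satisfies (c). Applying $A'(i,j)\ge A'(i,k)\wedge A'(k,j)$ along a chain, and using $A'\ge A$ entrywise, gives $A'(i,j)\ge A^*(i,j)$.

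For the reverse inequality, we claim that a pair with current value $x$ is always joined by a chain whose entries in $A$ are all at least $x$. This holds initially. At an update, concatenate the chains of the other two pairs of the triangle, whose values are $x_u\ge x_t$, and delete any loops. This proves the claim, and with it (4).

Every chain from $i$ begins with an entry of row $i$ of $A$, so $0\le A'(i,j)\le A(i,i)=A'(i,i)$. Thus $A'$ satisfies (a)–(c), and it is a Gromov matrix by Theorem 1. If $A$ already satisfies (c), no update changes a value, so $M'_0=M_2$ and $M'_1=M_1$. Finally, the diagonal of $M'_\theta$ is affine in $\theta$, and (4) expresses each other entry by finitely many maxima and minima of affine functions. The path is therefore continuous and piecewise linear. ∎

## References

[1] F. Ji, W. Tang, and W. P. Tay, "On the properties of Gromov matrices and their applications in network inference," arXiv:1810.05333, 2018.

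[2] P. Buneman, "A note on the metric properties of trees," *J. Combin. Theory Ser. B*, vol. 17, pp. 48–50, 1974.

[3] C. Dellacherie, S. Martínez, and J. San Martín, *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

[4] C. Semple and M. Steel, *Phylogenetics*. Oxford University Press, 2003.

[5] R. Nabben and R. S. Varga, "A linear algebra proof that the inverse of a strictly ultrametric matrix is a strictly diagonally dominant Stieltjes matrix," *SIAM J. Matrix Anal. Appl.*, vol. 15, pp. 107–113, 1994.

[6] T. Hofmann and A. Oertel, "Fast ultrametric matrix-vector multiplication," arXiv:2201.00017.

[7] D. Grinberg and B. Liber, "Positive greedoids from concave phylogenetic functions," arXiv:2612.02365, 2026.

[8] I. M. Chiswell, "Abstract length functions in groups," *Math. Proc. Cambridge Philos. Soc.*, vol. 80, pp. 451–463, 1976.

[9] S. N. Evans, *Probability and Real Trees*, Lecture Notes in Math. 1920. Springer, 2008.

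[10] M. Cúth and M. Doucha, "Lipschitz-free spaces over ultrametric spaces," arXiv:1411.2434, 2014.

[11] G. Carlsson and F. Mémoli, "Characterization, stability and convergence of hierarchical clustering methods," *J. Mach. Learn. Res.*, vol. 11, pp. 1425–1470, 2010.

[12] A. W. M. Dress, "Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups," *Adv. Math.*, vol. 53, pp. 321–402, 1984.

[13] M. P. Fourman and D. S. Scott, "Sheaves and logic," in *Applications of Sheaves*, Lecture Notes in Math. 753. Springer, 1979, pp. 302–401.

[14] M. Gromov, "Hyperbolic groups," in *Essays in Group Theory*. Springer, 1987, pp. 75–263.

[15] A. Cornect and E. Martínez-Pedroza, "Gromov's approximating tree and the all-pairs bottleneck paths problem," arXiv:2408.05338, 2024.
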